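# A Short Convergence Proof for Value-based Episodic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) must estimate good values from a fixed dataset, and expectile updates do so without evaluating unseen actions. Ma et al. (2022) support their method, Value-based Episodic Memory (VEM), with a convergence theorem. The update is a contraction, its fixed point rises to the optimal value with the expectile level, and for upper expectiles multi-step planning preserves that fixed point. We give a shorter proof of the whole theorem by writing the update in terms of the temporal-difference (TD) error and its absolute value. The proof uses no case analysis of TD errors, no mean-value lemma and no property of expectiles. It covers every admissible step-size, general state and action spaces, and stochastic transitions.

## 1 Introduction

An agent that learns from logged data cannot test the actions that the data omit. Evaluating the behavior policy avoids those actions but may give poor guidance, while maximizing over all actions relies on unsupported estimates. Expectile $V$-Learning (EVL) moves between these extremes by weighting positive TD errors by $\tau$ and negative ones by $1-\tau$. VEM then takes the best of several rollouts from the EVL estimate (Ma et al., 2022).

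The difficulty in analyzing this update is that the weight depends on the sign of the error, and two value functions may disagree about that sign. The original proof enumerates the four sign patterns and recombines three auxiliary operators. Work on risk-sensitive RL instead constructs an intermediate slope for each pair of errors (Mihatsch & Neuneier, 2002). A third approach first develops the properties of exact expectiles (Kostrikov et al., 2022; Ghanem & Ghogho, 2026).

We replace these devices by the identity
$$2\big(\tau\max(x,0)+(1-\tau)\min(x,0)\big)=x+(2\tau-1)|x|.$$
Since $|x|=\max(x,-x)$, the update is an extremum of two ordinary TD updates with fixed step-sizes. This gives the contraction. The same identity locates the fixed point.

This note makes three contributions. First, it proves the convergence theorem of Ma et al., which consists of their Lemmas 1–5 and Proposition 1, with the same constants. We keep their numbering, and the only outside results we use are Banach's fixed-point theorem and bounded convergence. Second, it removes the assumption of deterministic dynamics. Third, it states the coverage condition that their limit $\tau\to1$ leaves implicit, and shows that it is necessary and sufficient.

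## 2 Background

### 2.1 Preliminaries

Fix a Markov decision process with measurable state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, bounded measurable reward $r$ and discount $\gamma\in[0,1)$. Let $\mu$ be the behavior policy, and write $\mathbb E_\mu$ for expectation over $a\sim\mu(\cdot\mid s)$. Value functions are bounded and measurable, $\|\cdot\|$ is the supremum norm, and inequalities between functions are pointwise. Put
$$Q_V(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V(s'),\qquad \delta_V(s,a)=Q_V(s,a)-V(s).$$
The expectation operator and the in-support optimality operator are
$$\mathcal T^\mu V(s)=\mathbb E_\mu Q_V(s,a),\qquad \mathcal T^*_\mu V(s)=\operatorname*{ess\,sup}_{a\sim\mu(\cdot\mid s)}Q_V(s,a).$$
For finitely many actions, the second is the maximum over actions with $\mu(a\mid s)>0$. In general it is measurable, because it exceeds $t$ exactly when $\mu(\{a:Q_V(s,a)>t\}\mid s)>0$. As usual, $V^*$ denotes the value function with $V^*(s)=\sup_aQ_{V^*}(s,a)$.

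### 2.2 The EVL and VEM Operators

Write $[x]_+=\max(x,0)$ and $[x]_-=\min(x,0)$. The EVL operator analyzed by Ma et al. is
$$\mathcal T_\tau V=V+2\alpha\,\mathbb E_\mu\big[\tau[\delta_V]_++(1-\tau)[\delta_V]_-\big].\tag{1}$$
We assume their step-size condition throughout and use their constant:
$$0<\alpha\le\frac1{2\max\{\tau,1-\tau\}},\qquad \gamma_\tau=1-2\alpha(1-\gamma)\min\{\tau,1-\tau\}.\tag{2}$$
For an integer $n_{\max}\ge1$, the VEM operator is
$$\mathcal T_{\rm vem}V=\max_{1\le n\le n_{\max}}F_nV,\qquad F_n=(\mathcal T^\mu)^{n-1}\mathcal T_\tau .$$
All results concern these exact operators. In particular, the average over next states is taken inside $\delta_V$.

## 3 Method

This section sets up the two tools of the proof: a rewriting of the update and a one-sided form of contraction.

### 3.1 Rewriting the Update

Let $\kappa=2\tau-1$. Substituting $[x]_\pm=(x\pm|x|)/2$ in (1) gives
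$$\mathcal T_\tau V=V+\alpha\,\mathbb E_\mu\big[\delta_V+\kappa|\delta_V|\big].\tag{3}$$
Hence, whatever $\alpha$ is, $V$ is a fixed point exactly when
$$\mathbb E_\mu\big[\delta_V+\kappa|\delta_V|\big]=0\quad\text{at every state.}\tag{4}$$

### 3.2 One-Sided Rates

Following the sufficient conditions of Blackwell (1965), say that an operator $F$ *has rate* $\rho\ge0$ if, for all $U,V$ and all constants $c\ge0$,
$$U\le V+c\quad\Longrightarrow\quad FU\le FV+\rho c .$$
Taking $c=0$ shows that $F$ is monotone. Taking $c=\|U-V\|$ and exchanging $U$ and $V$ gives $\|FU-FV\|\le\rho\|U-V\|$. Directly from the definition, rates multiply under composition, and a finite pointwise maximum of operators has the largest of their rates.

If $\rho<1$, Banach's theorem gives a unique fixed point $V_F$, and $F^kV\to V_F$ for every $V$. When $FV\le V$, these iterates decrease by monotonicity. Thus
$$FV\le V\quad\Longrightarrow\quad V_F\le V,\tag{5}$$
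and likewise with both inequalities reversed.

Since $U\le V+c$ implies $Q_U\le Q_V+\gamma c$, both $\mathcal T^\mu$ and $\mathcal T^*_\mu$ have rate $\gamma$. Let $V^*_\mu$ be the fixed point of $\mathcal T^*_\mu$.

## 4 Theoretical Analysis

We treat EVL first, then add planning, and finally test the hypotheses on a one-state example. Lemma 1 is proved here and the other statements in Appendix A.

### 4.1 Convergence of Expectile V-Learning

**Lemma 1.** *For $\tau\in[0,1]$, the operator $\mathcal T_\tau$ has rate $\gamma_\tau$. In particular, it is monotone and $\|\mathcal T_\tau U-\mathcal T_\tau V\|\le\gamma_\tau\|U-V\|$.*

*Proof.* By (3), $\mathcal T_\tau V(s)$ is the $\mu$-average of the maximum (if $\kappa\ge0$) or the minimum (if $\kappa<0$) of the two numbers
$$V(s)+w\,\delta_V(s,a)=(1-w)V(s)+w\,Q_V(s,a),\qquad w=\alpha(1\pm\kappa).$$
The two weights are $2\alpha\tau$ and $2\alpha(1-\tau)$, which lie in $[0,1]$ by (2). Replacing $V$ by $U\le V+c$ therefore raises each number by at most $(1-w)c+w\gamma c\le\gamma_\tau c$. The same bound holds for their maximum or minimum, and for its average. ∎

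**On the step-size.** The proof covers all of (2). For $\tau<1/2$, the computation of Ma et al. treats the coefficient $(1-2\alpha)(1-2\tau)$ as nonnegative, so as written it needs $\alpha\le1/2$.

**On the level.** At $\tau=0$ and $\tau=1$ we have $\gamma_\tau=1$, and the lemma gives non-expansion. From now on $\tau\in(0,1)$. Then $\gamma_\tau<1$, so $\mathcal T_\tau$ has a unique fixed point $V_\tau$. By (4), it does not depend on $\alpha$.

Raising the level raises both the update and its fixed point.

**Lemma 2.** *If $\tau\le\tau'$ and the step-sizes agree, then $\mathcal T_\tau V\le\mathcal T_{\tau'}V$ for every $V$.*

**Proposition 1.** *If $\tau\le\tau'$, then $V_\tau\le V_{\tau'}$.*

The next lemma identifies the limit of this increasing family.

**Lemma 3.** *For every state $s$, $\lim_{\tau\to1}V_\tau(s)=V^*_\mu(s)$. The limit function equals $V^*$ if and only if*
$$\mu\big(\{a:Q_{V^*}(s,a)>V^*(s)-\varepsilon\}\mid s\big)>0\quad\text{for all }s\text{ and all }\varepsilon>0.\tag{6}$$

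For finitely many actions, (6) says that at each state $\mu$ gives positive probability to some optimal action. Ma et al. state the limit as $V^*$ without a coverage hypothesis. Lemma 3 proves that statement in every case in which it is true.

**Remark 1.** The trade-off between speed and bias can be made explicit, although the theorem does not need this. Suppose that $\tau\ge1/2$ and that, at every state, $\mu$ chooses an optimal action with probability at least $p>0$. Then
$$0\le V^*-V_\tau\le\frac{1-\tau}{\tau p+(1-\tau)(1-p)}\cdot\frac{\|V^*-\mathcal T^\mu V^*\|}{1-\gamma}.\tag{7}$$
Thus the bias and the contraction margin $1-\gamma_\tau$ are both $O(1-\tau)$.

### 4.2 Convergence of Value-based Episodic Memory

Planning preserves the rate and, for upper expectiles, the fixed point.

**Lemma 4.** *For every $\tau\in(0,1)$ and $n_{\max}\ge1$, the operator $\mathcal T_{\rm vem}$ is a $\gamma_\tau$-contraction. If $\tau\ge1/2$, its fixed point is $V_\tau$.*

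At a state where a long rollout attains the maximum, the dependence on the current estimate is discounted further.

**Lemma 5.** *Fix $V$ and $s$. Let $n=n^*(s)$ attain the maximum defining $\mathcal T_{\rm vem}V(s)$, and let $V_{n,\tau}$ be the fixed point of $F_n$. Then*
$$|\mathcal T_{\rm vem}V(s)-V_\tau(s)|\le\gamma^{n-1}\gamma_\tau\|V-V_{n,\tau}\|+\|V_{n,\tau}-V_\tau\|.$$

### 4.3 Toy Example

Take one state and two actions with rewards $1$ and $0$, chosen by $\mu$ with probabilities $p$ and $1-p$. Then $V^*=1/(1-\gamma)$, and (4) gives
$$(1-\gamma)V_\tau=\frac{\tau p}{\tau p+(1-\tau)(1-p)}.$$

- **The constants are sharp.** The slope of $\mathcal T_\tau$ is $1-2\alpha\tau(1-\gamma)$ for $V<0$ and $1-2\alpha(1-\tau)(1-\gamma)$ for $V>V^*$. The larger slope is $\gamma_\tau$. The upper bound in (7) is also attained.
- **Coverage is needed.** If $p=0$, then $V_\tau=0\ne V^*$ for every $\tau$.
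- **The threshold $1/2$ is needed.** If $0<p<1$ and $\tau<1/2$, then $\mathcal T^\mu V_\tau-V_\tau=p-(1-\gamma)V_\tau>0$. So $\mathcal T_{\rm vem}$ does not fix $V_\tau$ when $n_{\max}\ge2$.

## 5 Related Work

**Asymmetric TD Learning.** The closest precedent is Mihatsch & Neuneier (2002). Under deterministic dynamics, their risk-sensitive operator is (1), with risk parameter $-\kappa$. For finite models they prove contraction and obtain best-case and worst-case limits. Their contraction proof, which we describe from memory, is the shortest earlier one we know. It writes the difference of two transformed errors as an intermediate slope times the difference of the errors. Shen et al. (2014) treat general transformations with bounded slopes. Jiang et al. (2024) adapt the proof of Ma et al. to errors that include transition noise.

**Exact Expectile Operators.** Kostrikov et al. (2022) state monotonicity in $\tau$ and the in-support limit, allowing stochastic transitions. The form of Lemma 3 is therefore theirs. Their argument uses the convergence of expectiles to the top of the support. Clavier et al. (2024) and Ghanem & Ghogho (2026) deduce contraction from monotonicity and translation invariance of expectiles. Those results concern exact expectile backups and do not give the rate $\gamma_\tau$ of the gradient update. Our extremum over two weights is a pointwise counterpart of the dual representation of expectiles (Bellini et al., 2014), which Clavier et al. apply to robust RL.

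## 6 Comparison of Proofs

| Step | Earlier arguments | This proof |
|---|---|---|
| Rate $\gamma_\tau$ | Three auxiliary operators and four sign patterns, or a mean-value lemma with a slope depending on $(U,V,s,a)$ | Two fixed convex combinations |
| Monotonicity in $V$ | Used without proof by Ma et al. | The case $c=0$ of the same estimate |
| Limit $\tau\to1$ | A limit theorem for expectiles, applied to a variable that itself changes with $\tau$ | Let $\kappa\to1$ in (4) |
| Fixed point of VEM | Monotonicity in $\tau$ and comparison with $\mathcal T_{1/2}$ | The sign of $\mathbb E_\mu\delta_{V_\tau}$ in (4) |

For Lemma 1 alone, the saving over the intermediate-slope proof is one auxiliary lemma. The larger saving is that (3) also gives the remaining statements, so no theory of expectiles has to be developed or cited. We retain three short steps from Ma et al.: monotone iteration, taking a maximum of contractions, and the triangle inequality in Lemma 5.

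## 7 Conclusion

The EVL update averages an extremum of two ordinary TD updates. At its fixed point, the mean TD error balances a multiple of the mean absolute TD error. These two readings of one identity prove the full convergence theorem for VEM.

## Appendix A: Proofs

### A.1 Proof of Lemma 2 and Proposition 1

The right side of (3) is nondecreasing in $\kappa$, which is Lemma 2. For the proposition, take $\alpha=1/2$, which satisfies (2) at every level. Then $\mathcal T_\tau V_{\tau'}\le\mathcal T_{\tau'}V_{\tau'}=V_{\tau'}$, and (5) gives $V_\tau\le V_{\tau'}$. ∎

### A.2 Proof of Lemma 3

At each state, $\delta_{V^*_\mu}\le0$ holds $\mu$-almost surely. Hence $\mathcal T_\tau V^*_\mu\le V^*_\mu$ by (3), and $V_\tau\le V^*_\mu$ by (5). By Proposition 1, as $\tau\uparrow1$ the functions $V_\tau$ increase pointwise to a measurable $W$ with $V_{1/2}\le W\le V^*_\mu$.

Let $\tau\uparrow1$ in (4) for $V_\tau$. Bounded convergence, over $s'$ and then over $a$, gives
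$$\mathbb E_\mu\big[\delta_W+|\delta_W|\big]=0 .$$
The integrand is nonnegative, so $\delta_W\le0$ almost surely at each state. This says that $\mathcal T^*_\mu W\le W$, and (5) gives $V^*_\mu\le W$. Therefore $W=V^*_\mu$.

Finally, $V^*_\mu=V^*$ exactly when $\mathcal T^*_\mu V^*=V^*$. Since $Q_{V^*}(s,a)\le V^*(s)$ always holds, this is condition (6). ∎

### A.3 Proof of Lemma 4

The operator $F_n$ has rate $\gamma^{n-1}\gamma_\tau$, so the maximum $\mathcal T_{\rm vem}$ has rate $\gamma_\tau$. If $\tau\ge1/2$, then (4) gives
$$\mathcal T^\mu V_\tau-V_\tau=\mathbb E_\mu\delta_{V_\tau}=-\kappa\,\mathbb E_\mu|\delta_{V_\tau}|\le0 .$$
By monotonicity, $F_nV_\tau=(\mathcal T^\mu)^{n-1}V_\tau\le V_\tau$, with equality for $n=1$. Hence $\mathcal T_{\rm vem}V_\tau=V_\tau$. ∎

### A.4 Proof of Lemma 5

For any $U$ with $F_nU(s)=U(s)$, the rate of $F_n$ gives
$$|F_nV(s)-V_\tau(s)|\le|F_nV(s)-F_nU(s)|+|U(s)-V_\tau(s)|\le\gamma^{n-1}\gamma_\tau\|V-U\|+\|U-V_\tau\|.$$
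Take $U=V_{n,\tau}$ and use $\mathcal T_{\rm vem}V(s)=F_nV(s)$. ∎

### A.5 Proof of Remark 1

Condition (6) holds, so $V_\tau\le V^*$ by A.2. Put
$$D=\|V^*-\mathcal T^\mu V^*\|,\qquad \eta=\frac{(1-\tau)D}{1-\tau+\kappa p},\qquad U=V^*-\frac{\eta}{1-\gamma}.$$
Then $\delta_U=\delta_{V^*}+\eta$ has mean at least $\eta-D$, and it equals $\eta$ with probability at least $p$. Since $\kappa\ge0$, equation (1) gives
$$\frac{\mathcal T_\tau U-U}{2\alpha}=(1-\tau)\,\mathbb E_\mu\delta_U+\kappa\,\mathbb E_\mu[\delta_U]_+\ge(1-\tau)(\eta-D)+\kappa p\eta=0 .$$
The reversed form of (5) yields $U\le V_\tau$. This is (7), because $1-\tau+\kappa p=\tau p+(1-\tau)(1-p)$. ∎
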